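# Incongruent Clients Drive Federated Averaging to Curvature 1/η: A Model-Agnostic Law for Runs That Are Bounded up to Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered Federated Learning (CFL) waits for Federated Averaging (FedAvg) to come to rest and then reads the clients' weight-updates as gradients. This is justified when the learning rate η is small relative to the inverse curvature. We show that decreasing η does not bring this situation about. Consider any smooth model with a rescaling symmetry, such as attention, low-rank adapters, gated units or normalization. Let the clients be incongruent in the rescaled layers and take at least two full-gradient steps per round, and suppose that the iterates stay bounded up to the symmetry. We prove that at every linearly stable rest point, the mean curvature along the clients' paths is $(1+o(1))/\eta$ as $\eta\to0$. The constant 1 does not depend on the architecture, the data or the number of local steps. For non-degenerate weights, a weighted time average obeys the same law without any convergence assumption. This holds from every initialization if the model has a normalized layer or a similar symmetry. Otherwise it holds for analytic losses, from almost every initialization attracted to a Morse–Bott manifold of minima. At the rest points above, the weight-updates used by CFL have root mean square norm of order $\sqrt\eta$ rather than η, and successive local gradients are asymptotically uncorrelated in aggregate.

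## I. Introduction

In Federated Learning [2], clients $i=1,..,m$ with risks $R_i\ge0$ train a common model $\theta\in\Theta$, where $\Theta\subseteq\mathbb R^D$ is open. We write $\mathbb E$ for the weighted average over clients. In one round of FedAvg every client takes $K$ gradient steps, and the server averages the results:

$$x_0=\theta,\qquad x_{k+1}=x_k-\eta g_k,\qquad g_k=\nabla R_i(x_k),\qquad \theta^+=\mathbb E\,x_K. \tag{1}$$

The weight-update of client $i$ is $\Delta_i=x_K-\theta$. Throughout, $K\ge2$ is fixed, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and

$$F=\mathbb E R_i,\qquad G=\mathbb E|\nabla R_i|^2 .$$

Sattler, Müller and Samek [1] call clients *congruent* if one model locally minimizes all their risks, and *incongruent* otherwise. Their method separates incongruent clients by the cosines between their weight-updates. Its analysis has two premises. FedAvg comes to rest at a stationary point of $F$, and for small η the local gradients $g_k$ are close to $g_0$.

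Two of their experiments are left unexplained by this picture. Weight-updates separate clients differently from gradients, and better. Moreover, the updates of incongruent clients can *grow* while the server update tends to zero [1, Sec. VI]. This raises the question of where FedAvg takes an incongruent population in the long run.

We answer it for models that can be rescaled without changing their predictions. Most current architectures contain at least one of the following.

*Products of matrices:* Attention heads and low-rank adapters depend on two factors only through $U^\top V$. They are invariant under $(U,V)\mapsto(MU,M^{-\top}V)$.

*Gated units:* The linear input weights of a gated neuron can be multiplied by $c>0$ if its output weights are divided by $c$.

*Normalized layers:* The weights in front of an exact normalization can be multiplied by any $c>0$.

One assumption covers all of these.

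**Assumption 1 ("Rescaling Symmetry").** *The risks are $C^\infty$. They and $\Theta$ are invariant under a group $\mathcal S$, which is the identity component of a real algebraic subgroup of $GL(D)$ closed under transposition. The space $\mathfrak p$ of symmetric matrices in the Lie algebra of $\mathcal S$ is not $\{0\}$.*

We call the elements of $\mathfrak p$ *generators*. For $A\in\mathfrak p$, invariance gives

$$\nabla R_i(e^{-A}\theta)=e^{A}\nabla R_i(\theta),\qquad \langle A\theta,\nabla R_i(\theta)\rangle=0. \tag{2}$$

A rescaling thus preserves all risks but changes the effective learning rates of the layers. We show that averaging incongruent clients moves the model along these rescalings. If the model otherwise stays bounded, the motion is balanced at curvature $1/\eta$.

Section II states this law and Section III draws its consequences for CFL. Section IV reviews related work. Section V treats mini-batches and the limits of our results, and Section VI verifies all hypotheses in an example. The main proofs are in the Supplement.

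## II. The Curvature Law

We begin with the smallest case: $\theta=(u,v)$, $R_i=\frac12(uv-y_i)^2$ and $K=2$. Let $e_0,e_1$ be a client's residuals at its two steps. Gradient flow conserves the imbalance $Q=u^2-v^2$, whereas a round of FedAvg gives

$$Q^+=\big[(1+\eta^2\mathbb Ee_0e_1)^2-\eta^2(\mathbb Ee_0+\mathbb Ee_1)^2\big]Q .$$

At a minimizer of $F$ we have $\mathbb Ee_0=0$, and the curvature of $F$ is $h=u^2+v^2$. For bounded $\eta h$ we have $e_1=(1-\eta h)e_0+O(\eta^2)$, so

$$Q^+=\big[1+2\eta^2(1-\eta h)\operatorname{Var}(y)+O(\eta^4)\big]Q .$$

If the clients disagree, then to leading order the imbalance grows while $h<1/\eta$ and shrinks while $h>1/\eta$.

For a general model we must say which curvature is meant.

**Definition 1 (Path Curvature).** The *path* of a client in a round is the polygon $x_0,..,x_{K-1},\theta^+$ through the successive points at which it evaluates gradients. Let $d_0,..,d_{K-1}$ be its edge vectors. We set

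$$W=\mathbb E\sum_k|d_k|^2,\qquad \kappa=\frac2W\,\mathbb E\sum_k\big[R_i(x_k+d_k)-R_i(x_k)-\langle\nabla R_i(x_k),d_k\rangle\big].$$

By Taylor's formula, κ is a weighted mean of Rayleigh quotients of the clients' Hessians along their paths. In particular, some client meets a Hessian eigenvalue of at least κ.

The example shows that the iterates cannot be assumed bounded uniformly in η. We only ask that they be bounded up to rescaling. Fix a compact set $\mathcal C\subset\Theta$ and a number $L\ge1$, both independent of η. Write $\lambda(B)=\max(0,\lambda_{\max}(B))$.

**Definition 2 (Regularity).** A round is *regular* if there is a generator $B$ with $\|B\|\le L(1+\lambda(B))$ such that $e^B$ maps all paths of the round into $\mathcal C$. A run is regular if all its rounds are, and $B$ may change from round to round. A *rest point* ($\theta^+=\theta$) is regular if its round is.

If no nonzero generator is positive semidefinite, the bound on $\|B\|$ holds automatically for large $L$. Otherwise it keeps normalized layers from being frozen by an exploding norm.

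**Assumption 2 ("Incongruence").** *There is $\zeta>0$ such that $\mathbb E|\Pi\nabla R_i(\varphi)|^2\ge\zeta^2$ whenever $\varphi\in\mathcal C$ and $\Pi$ is the projector onto the top eigenspace of a generator $A$ with $\lambda(A)>0$.*

For a gated neuron this says that, on each of its two sides, some client has a nonzero gradient. For a product $U^\top V$ it says that the clients' gradients in $U$, placed side by side, have full row rank, and likewise for $V$.

Constants below may depend on the risks, $\mathcal S$, $K$, $\mathcal C$, $L$ and ζ, but not on η. The symbol $\asymp$ means equality up to such constants. A rest point is *linearly stable* if the Jacobian of $\theta\mapsto\theta^+$ has spectral radius at most one there.

**Theorem 1 (Curvature Law at Rest).** *Under Assumptions 1 and 2 there are $\eta_0,C>0$ such that, for $\eta<\eta_0$, every linearly stable regular rest point satisfies*

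$$|\eta\kappa-1|\le\frac{C}{\log(1/\eta)},\qquad G\asymp\frac1\eta . \tag{3}$$

*If moreover $\Theta=\mathbb R^D$ and the risks are analytic, then the initializations from which FedAvg converges to a regular rest point violating (3) form a null set.*

**Remark 1.** Incongruence and $K\ge2$ are both needed. A common local minimizer of all clients is a linearly stable rest point for all small η, and its Hessians do not depend on η. For $K=1$ the same holds for every local minimizer of $F$.

FedAvg need not converge. Our second result allows arbitrary long-run behavior, and needs two more notions.

**Definition 3.** The set $\mathcal C$ is *non-degenerate* if $Z\varphi\neq0$ for all $\varphi\in\mathcal C$ and all nonzero $Z$ in the matrix algebra $\mathfrak A$ generated by $I$ and $\mathfrak p$. A *Morse–Bott manifold of minima* is a submanifold $\mathcal M$, closed in Θ, on which $\nabla F=0$ and on whose normal spaces $\nabla^2F$ is positive definite. Its *basin* is the set of points whose gradient flow for $F$ converges to a point of $\mathcal M$.

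If the symmetries of Section I act on disjoint blocks, non-degeneracy holds when no block vanishes and the factors $U,V$ have full row rank. The manifold $\mathcal M$ may have any dimension, so over-parametrization is allowed.

For a run $\theta_0,\theta_1,\dots$ define the time average

$$\bar\kappa_T=\frac{\sum_{t<T}\omega_t\kappa_t}{\sum_{t<T}\omega_t},\qquad \omega_t=W_t\log\big(1+G(\theta_t)\big).$$

**Theorem 2 (Global Curvature Law).** *Let Assumptions 1 and 2 hold, let $\mathcal C$ be non-degenerate and let $\varepsilon>0$. In each of the following cases, a regular run satisfies*

$$\limsup_{T\to\infty}|\eta\bar\kappa_T-1|\le\varepsilon . \tag{4}$$

*(a) Some nonzero generator is positive semidefinite, the initialization is arbitrary, and $\eta<\eta_0(\varepsilon)$.*

*(b) No nonzero generator is positive semidefinite, the risks are analytic, $\theta_0$ lies in the basin of a Morse–Bott manifold of minima and outside a fixed null set, and $\eta<\eta_0(\varepsilon,\theta_0)$.*

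**Remark 2.** Along a regular run $\sum_t\omega_t=\infty$. Hence (4) implies $\limsup\eta\kappa_t\ge1-\varepsilon$ and $\liminf\eta\kappa_t\le1+\varepsilon$. If the curvature settles, it settles near $1/\eta$.

**Remark 3.** Standard convergence theorems [3], [4] require η times a smoothness constant to be well below one. On the runs of Theorem 2 this requirement eventually fails, however small η is.

## III. Consequences for Clustered Federated Learning

CFL inspects the weight-updates once their mean has vanished. Theorem 1 describes what it finds.

**Corollary 1.** *At a linearly stable regular rest point with generator $B$, the following hold as $\eta\to0$.*

1. $\mathbb E|\Delta_i|^2=(1+o(1))\,\eta^2\,\mathbb E\sum_k|g_k|^2\asymp\eta$.
2. $\mathbb E\sum_k|g_k-g_0|^2\ge(1-\frac1K-o(1))\,\mathbb E\sum_k|g_k|^2$.
3. *The component of $\Delta_i$ in the eigenspaces of $B$ with eigenvalue at most $\lambda(B)-s$ has norm $O(e^{-s}\sqrt\eta)$. Its component in the parameters that no generator acts on has norm $O(\eta)$.*

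*Proof.* At a rest point, identity (6) of the Supplement reads

$$\mathbb E|\Delta_i|^2-\eta^2\mathbb E\sum_k|g_k|^2=W(1-\eta\kappa).$$

By (2), every $g_k$ is $e^B$ times a bounded vector. By Lemma 2 and (3), $e^{2\lambda(B)}\asymp1/\eta$, so $W$ and $\eta^2\mathbb E\sum_k|g_k|^2$ are both of order η. This gives claims 1 and 3. Claim 2 follows from claim 1 and the inequality $\sum_k|g_k-g_0|^2\ge\sum_k|g_k|^2-\frac1K|\sum_kg_k|^2$. ∎

The local steps therefore add up like uncorrelated vectors, and the approximation $g_k\approx g_0$ of [1, Sec. V-A] has a relative error bounded away from zero. The norms in the splitting criterion of CFL are amplified from order η to order $\sqrt\eta$. Almost all of this norm lies in the directions that FedAvg has itself amplified.

For two local steps, the selected scales have an exact interpretation. Let $\mathcal P(\theta)=\mathbb E R_i(\theta-\eta\nabla R_i(\theta))$ be the loss after one step of personalization [5].

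**Corollary 2.** *Under Assumption 1 with $K=2$, every rest point θ satisfies $\frac{d}{dt}\mathcal P(e^{tA}\theta)|_{t=0}=0$ for all $A\in\mathfrak p$.*

*Proof.* By (2), $\mathcal P(e^{tA}\theta)=\mathbb ER_i(\theta-\eta e^{-2tA}g_0)$. The derivative at zero is $2\eta\,\mathbb E\langle g_1,Ag_0\rangle$, which vanishes at a rest point by identity (5). ∎

## IV. Related Work

The second-order expansion of a round, in which local steps ascend $G$, goes back to Nichol et al. [6]. Lim et al. [7] develop it for FedAvg and argue that it favors sharper minima. This expansion is valid only while η times the curvature is small, so it cannot locate the end of the process.

The closest long-run results concern two-layer linear networks. Saunshi et al. [8] prove that Reptile increases the layer imbalance for two opposite tasks, with gradient flow as the local solver. Collins et al. [9] prove that FedAvg learns a shared linear representation from a suitably scaled initialization. Yüksel et al. [10] obtain a limiting Gram matrix of order $1/\eta$ for a related meta-learning method. Our results apply to general smooth architectures and identify an exact constant common to all of them.

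Conservation laws of gradient flow, and their failure under discretization, are studied in [11], [12]. Ziyin et al. [13] show that the noise of centralized SGD drives the parameters towards a balance point on each symmetry orbit. Client averaging drives them away from balance. In Lemma 4 we track a manifold of minima by the method of Li et al. [14], which Gu et al. [15] applied to Local SGD with identically distributed clients.

Centralized gradient descent often operates at curvature $2/\eta$ [16]. Lyu et al. [17] analyze this for normalized networks with weight decay, and Khandelwal et al. [18] study its occurrence in federated optimization. Our Definition 1 follows the directional curvatures of Ahn et al. [19] and Litman [20]. Litman shows by telescoping that a weighted mean curvature tends to $2/\eta$, provided the loss is bounded and the squared step lengths are not summable. That proviso fails when gradient descent converges with a small step. In our setting incongruence keeps the steps from being summable, and the limit is $1/\eta$.

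We also use three classical ideas: convexity of norms along group orbits [21], boundedness of diagonally scaled projections through the Cauchy–Binet formula [22], [23], and avoidance of unstable fixed points [24]. Lemma 5 extends the second of these to non-commuting rescalings.

## V. Practical Considerations

### A. Mini-Batches

Suppose that $g_k$ is the gradient of a mini-batch loss, drawn independently at every step from a finite family with mean $R_i$. Let these losses be invariant and as smooth as the risks. Let $\mathbb E$ in (1) and in Definition 1 also average over the draws, which models the limit of many clients of each type. Put

$$\xi_k=g_k-\nabla R_i(x_k),\qquad \nu=\frac{2\eta^2}{W}\sum_{k\le K-2}\mathbb E|\xi_k|^2 .$$

Then Theorems 1 and 2 hold with $\eta\kappa$ replaced by $\chi=\eta\kappa+\nu$. The Supplement is written in this generality.

For example, let $K=2$ and $\sigma^2=\mathbb E|\xi_0|^2$. At a rest point $W=2\eta^2(G+\sigma^2)$, so Theorem 1 becomes

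$$\eta\kappa=\frac{G}{G+\sigma^2}+o(1).$$

### B. Scope

Regularity is a hypothesis, and we verify it only for the example of Section VI. Lemmas 3 and 4 do not use it. They show that for small η a fixed compact set on which the clients are incongruent contains no stable rest point. Under the conditions of Theorem 2(b), such a set is also left within $O(\eta^{-2})$ rounds.

ReLU networks have the required symmetry, but are covered only where their risks are smooth. We do not treat decaying learning rates or the sampling noise of finite cohorts, and $\eta_0$ is not explicit. Finally, Corollary 1 shows why weight-updates need not behave like gradients. It does not show that they always separate clients better.

## VI. An Example

**Proposition 1.** *Let $R_i=\frac12(uv-y_i)^2$ with full gradients. Suppose that the $y_i$ are not all equal, $\mathbb Ey_i=1$ and $|y_i-1|\le\delta:=1/(20K)$. Let $u_0,v_0>0$ and $|u_0v_0-1|\le\delta$. For small η the run is regular with $\mathcal C=[\frac12,2]^2$ and $L=1$. Consequently, for almost every such initialization and every $\varepsilon>0$, (4) holds for all small η.*

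*Proof.* The generators are the multiples of $\operatorname{diag}(1,-1)$. Assumptions 1 and 2 and non-degeneracy are immediate, and the initialization lies in the basin of $\mathcal M=\{uv=1\}$.

We show by induction that $u,v>0$, $|uv-1|\le\delta$ and $\eta|Q|\le3/2$. These conditions imply that $r=\eta(u^2+v^2)=\eta|Q|+O(\eta)$ lies in $[\eta,1.6]$.

A local step multiplies $(u,v)$ by $I-\eta e_kJ$, where $J$ swaps the coordinates. It changes $r$ by $O(\eta^2)$, and the residuals satisfy $e_k=q^ke_0+O(\eta^2)$ with $q=1-r$. The round multiplies $(u,v)$ by $aI-bJ$, where

$$a=1+\eta^2\,\mathbb E\sum_{l<k}e_le_k+O(\eta^4),\qquad b=\eta\,\mathbb E\sum_ke_k+O(\eta^3).$$

Hence

$$u^+v^+-1=q^K(uv-1)+O(\eta^2),\qquad Q^+=(a^2-b^2)Q .$$

Since $|q|\le1-\eta$, the bound on $|uv-1|$ persists. Next, $a^2-b^2=1+O(\eta^2)$ and

$$\sum_{l<k}q^{l+k}=\frac{q(1-q^K)(1-q^{K-1})}{(1-q)(1-q^2)} .$$

If $\eta|Q|\ge1.4$, this sum is below a negative constant. As $\mathbb Ee_0^2\ge\operatorname{Var}(y)$, $|Q|$ then decreases, so the bound on $Q$ persists too.

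Along every path, $u$ and $v$ change by a relative amount of at most $2K\delta r/(uv)+o(1)\le1/5$. They stay positive, and the rescaling that maps $(u,v)$ to $(\sqrt{uv},\sqrt{uv})$ maps all paths into $\mathcal C$. Theorem 2(b) now applies. ∎

## VII. Conclusion

For smooth models with a rescaling symmetry, incongruent clients make the small-learning-rate regime of FedAvg unstable. If the model stays bounded up to the symmetry, the mean curvature is asymptotic to $1/\eta$ at every stable rest point. Under the further conditions of Theorem 2, the same holds on weighted time average. The updates that CFL compares are thus computed in a geometry that FedAvg has adapted to the disagreement between its clients. It remains open to prove regularity for large architectures, and to determine when this adaptation widens the separation gap.

## References

[1] F. Sattler, K.-R. Müller, W. Samek, "Clustered federated learning: Model-agnostic distributed multi-task optimization under privacy constraints," arXiv:1910.01991.

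[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[4] A. Khaled, K. Mishchenko, P. Richtárik, "Tighter theory for local SGD on identical and heterogeneous data," AISTATS, 2020.

[5] A. Fallah, A. Mokhtari, A. Ozdaglar, "Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach," NeurIPS, 2020.

[6] A. Nichol, J. Achiam, J. Schulman, "On first-order meta-learning algorithms," arXiv:1803.02999.

[7] J. Lim, S. Kim, S.-M. Moon, "Convergence analysis of federated learning methods using backward error analysis," arXiv:2503.03139.

[8] N. Saunshi, Y. Zhang, M. Khodak, S. Arora, "A sample complexity separation between non-convex and convex meta-learning," arXiv:2002.11172.

[9] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai, "FedAvg with fine tuning: Local updates lead to representation learning," NeurIPS, 2022.

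[10] O. K. Yüksel, E. Boursier, N. Flammarion, "First-order ANIL provably learns representations despite overparametrisation," ICLR, 2024.

[11] S. Du, W. Hu, J. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," NeurIPS, 2018.

[12] D. Kunin et al., "Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics," ICLR, 2021.

[13] L. Ziyin, M. Wang, H. Li, L. Wu, "Parameter symmetry and noise equilibrium of stochastic gradient descent," NeurIPS, 2024.

[14] Z. Li, T. Wang, S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," ICLR, 2022.

[15] X. Gu, K. Lyu, L. Huang, S. Arora, "Why (and when) does local SGD generalize better than SGD?" ICLR, 2023.

[16] J. Cohen et al., "Gradient descent on neural networks typically occurs at the edge of stability," ICLR, 2021.

[17] K. Lyu, Z. Li, S. Arora, "Understanding the generalization benefit of normalization layers: Sharpness reduction," NeurIPS, 2022.

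[18] A. Khandelwal, M. Crawshaw, M. Liu, "How edge of stability hinders SCAFFOLD in federated optimization," arXiv:2608.25873.

[19] K. Ahn, J. Zhang, S. Sra, "Understanding the unstable convergence of gradient descent," ICML, 2022.

[20] E. Litman, "The origin of edge of stability," arXiv:2604.20446.

[21] G. Kempf, L. Ness, "The length of vectors in representation spaces," Lecture Notes in Math. 732, 1979.

[22] G. W. Stewart, "On scaled projections and pseudoinverses," Linear Algebra Appl. 112, 1989.

[23] A. Ben-Tal, M. Teboulle, "A geometric property of the least squares solution of linear equations," Linear Algebra Appl. 139, 1990.

[24] J. D. Lee et al., "First-order methods almost always avoid strict saddle points," Math. Program. 176, 2019.

[25] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[26] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," Seminari di Geometria, Bologna, 1984.

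[27] K. J. Falconer, "Differentiation of the limit mapping in a dynamical system," J. London Math. Soc. 27, 1983.

[28] A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed., Birkhäuser, 2002.

## VIII. Supplement

### A. Proving the Curvature Law

The proof has three parts.

- Lemmas 1 and 2 relate the curvature to the change in the quantities $\langle\theta,A\theta\rangle$, which gradient flow would conserve.
- Lemmas 3 and 4 show that FedAvg does not remain at moderate scales.
- Lemma 5 shows that these quantities determine the scale $B$ up to a bounded error. Lemma 6 uses this to build one potential for the entire run.

We use the following known results.

**(F1)** Suppose that a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus above one. Then the points whose forward orbits stay in a small neighborhood of it lie in a submanifold of positive codimension [25, Thm. III.7].

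**(F2)** On an analytic Riemannian manifold, a gradient trajectory of an analytic function that stays in a compact set converges to a critical point [26].

**(F3)** The basin of a Morse–Bott manifold of minima is open, and the limit map π of gradient flow is $C^2$ on it. It satisfies $D\pi\,\nabla F=0$. On $\mathcal M$, $D\pi$ is the orthogonal projector onto the tangent space [27], [14].

**(F4)** Every $h\in\mathcal S$ equals $e^AP$ with $A\in\mathfrak p$ and $P\in\mathcal S$ orthogonal. If $\mathfrak a\subseteq\mathfrak p$ is a maximal commuting subspace, then also $h=P_1e^bP_2$ with $b\in\mathfrak a$ and $P_1,P_2\in\mathcal S$ orthogonal [28, Ch. I and VII].

We take $\eta\le1$. The letters $c,C$ denote positive constants that may change from line to line. Recall that $\chi=\eta\kappa+\nu$, where $\nu=0$ for full gradients. Write $\delta F=F(\theta^+)-F(\theta)$ and

$$\Gamma=\mathbb E(x_K-\theta^+)(x_K-\theta^+)^\top-\eta^2\,\mathbb E\sum_kg_kg_k^\top .$$

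**Lemma 1.** *For every round with $W>0$ and every $A\in\mathfrak p$,*

$$\langle\theta^+,A\theta^+\rangle-\langle\theta,A\theta\rangle=-\operatorname{tr}(A\Gamma), \tag{5}$$

$$2\eta\,\delta F-\operatorname{tr}\Gamma=W(\chi-1). \tag{6}$$

*Proof.* By (2), a local step adds $\eta^2\langle g_k,Ag_k\rangle$ to $\langle x,Ax\rangle$. Averaging then subtracts $\mathbb E\langle x_K-\theta^+,A(x_K-\theta^+)\rangle$. This is (5).

Put $n=K-1$. Telescoping $R_i$ along the path gives

$$\delta F=\tfrac12W\kappa+\sum_k\mathbb E\langle\nabla R_i(x_k),d_k\rangle .$$

For $k<n$ the summand equals $-\mathbb E|d_k|^2/\eta+\eta\,\mathbb E|\xi_k|^2$. For $k=n$ it equals $\mathbb E\langle g_n,d_n\rangle$, because $d_n$ does not depend on the last draw. Since $\theta^+-x_K=d_n+\eta g_n$, we also have

$$\operatorname{tr}\Gamma=\mathbb E|d_n|^2+2\eta\,\mathbb E\langle g_n,d_n\rangle-\sum_{k<n}\mathbb E|d_k|^2 .$$

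Combining the two formulas gives (6). ∎

**Lemma 2.** *In a regular round with generator $B$, put $\lambda=\lambda(B)$ and $\rho=\eta e^{2\lambda}$. There is a constant $c_0>0$ such that*

$$G(\theta)\asymp e^{2\lambda},\qquad W\asymp\eta^2e^{2\lambda},\qquad\rho\le C, \tag{7}$$

$$|\chi|\le C,\qquad\chi\le1-c_0+C\rho, \tag{8}$$

$$\|\Gamma\|+\eta|\delta F|\le CW,\qquad 2\eta\lambda\,\delta F-\operatorname{tr}(B\Gamma)=\lambda W(\chi-1)+O(W). \tag{9}$$

*Proof.* Let $\varphi=e^B\theta$. By (2) and compactness, each $g_k$ is $e^B$ times a bounded vector. Hence each $d_k$ is $\eta e^B$ times a bounded vector, and $\Gamma=\eta^2e^B\hat\Gamma e^B$ with $\hat\Gamma$ bounded. This gives the upper bounds on $G$ and $W$.

If $\lambda>0$, Assumption 2 gives $G(\theta)\ge\zeta^2e^{2\lambda}$. If $\lambda=0$, then $\|B\|\le L$ and $G(\theta)\ge e^{-2L}\zeta^2$. Since $K\ge2$, we have $W\ge\eta^2G(\theta)$. The vector $e^Bd_0$ joins two points of $\mathcal C$, and its mean over the draws is $-\eta e^{2B}\nabla R_i(\varphi)$. Thus $\rho\zeta\le\operatorname{diam}\mathcal C$ if $\lambda>0$, and $\rho\le1$ otherwise. This proves (7).

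The brackets in Definition 1 are invariant under $e^B$. Each is therefore $O(|e^Bd_k|^2)$, so $|\eta\kappa|\le C\rho$. For full gradients this proves (8).

For mini-batches let $N=\eta^2\sum_{k<n}\mathbb E|\xi_k|^2$, so that $\nu=2N/W$. Then $\sum_{k<n}\mathbb E|d_k|^2\ge N+\eta^2G$. The rescaled paths have length $O(\rho)$, so $\nabla R_i(x_k)=\nabla R_i(\theta)+O(e^\lambda\rho)$. Hence

$$d_n=\mu_i+\eta\sum_{k<n}\xi_k+O(\eta e^\lambda\rho),$$

where $\mu_i=O(\eta e^\lambda)$ depends only on the client. The $\xi_k$ are martingale differences, so $\mathbb E|d_n|^2\ge N-C\rho W$. Together these bounds give $W(1-\nu)\ge\eta^2G-C\rho W$, and (8) follows.

Finally, $\|\Gamma\|\le CW$, and (6) then bounds $\eta\,\delta F$. Since $se^{-2s}\le1$ for $s\ge0$, we have $\|(\lambda I-B)e^{2B}\|\le e^{2\lambda}$. Thus $\operatorname{tr}((\lambda I-B)\Gamma)=O(W)$. Multiplying (6) by λ completes (9). ∎

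The rounds with $\lambda\le s$ start in the compact set

$$\Omega_s=\{e^{-B}\varphi:\ \varphi\in\mathcal C,\ B\in\mathfrak p,\ \|B\|\le L(1+s)\}.$$

At every $\theta=e^{-B}\varphi\in\Omega_s$ there is a generator $A$ with

$$\frac{d^2}{dt^2}G(e^{tA}\theta)\Big|_{t=0}=4\,\mathbb E|A\nabla R_i(\theta)|^2>0. \tag{10}$$

To see this, choose $A$ with $\lambda(A)>0$, equal to $\pm B$ if $B\ne0$, and apply (2) and Assumption 2.

On any compact subset of Θ, Taylor expansion of (1) in η gives

$$\theta^+=\theta-K\eta\nabla F+c_K\eta^2\nabla G+O(\eta^3),\qquad c_K=\tfrac14K(K-1), \tag{11}$$

with the remainder bounded in $C^1$. Indeed, each of the $\binom K2$ pairs of steps contributes $\eta^2\,\mathbb E\nabla^2R_i\nabla R_i=\frac12\eta^2\nabla G$. In the next two lemmas, constants may also depend on $s$ and on the initialization.

**Lemma 3.** *For fixed $s$ and small η, every rest point in $\Omega_s$ has a Jacobian eigenvalue of modulus greater than one.*

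*Proof.* Let $V=KF-c_K\eta G$. By (11), a rest point has $\nabla V=O(\eta^2)$ and Jacobian $I-\eta\nabla^2V+E$ with $\|E\|=O(\eta^3)$. By compactness, (10) holds with $|A|=1$ and a uniform positive lower bound. Since $F$ is constant on orbits,

$$\langle A\theta,\nabla^2V\,A\theta\rangle+\langle\nabla V,A^2\theta\rangle=\frac{d^2}{dt^2}V(e^{tA}\theta)\Big|_{t=0}\le-c\eta .$$

So the symmetric matrix $I-\eta\nabla^2V$ has an eigenvalue of at least $1+c\eta^2$.

When we add $tE$ for $0\le t\le1$, the eigenvalues move continuously. They stay in the discs of radius $\|E\|$ around the eigenvalues of this symmetric matrix. One of them therefore ends with real part at least $1+c\eta^2-2D\|E\|>1$. ∎

**Lemma 4.** *Let the risks be analytic and let $\mathcal M$ be a Morse–Bott manifold of minima. For almost every $\theta_0$ in its basin, every $s$ and all small enough η, the run has an iterate outside $\Omega_s$ within $O(\eta^{-2})$ rounds.*

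*Proof.* It suffices to treat integer $s$. Locally $\mathcal M$ is the whole critical set of $F$. It is therefore analytic, and it contains $e^{tA}y$ for $y\in\mathcal M$ and small $t$.

Consider the ascent flow $\dot y=\nabla_{\mathcal M}G(y)$. By (10), all its equilibria in $\Omega_s$ are linearly unstable. By (F2), a trajectory that never leaves the compact set $\mathcal M\cap\Omega_s$ converges to one of them. Apply (F1) to the time-one map and take a countable subcover. This shows that such trajectories start in a null subset of $\mathcal M$.

By (F3), π is a submersion near $\mathcal M$. Since π is invariant under gradient flow, it is a submersion on the whole basin. So for almost every $\theta_0$, the ascent trajectory from $y(0)=\pi(\theta_0)$ has $y(\tau)\notin\Omega_s$ for some $\tau>0$.

It remains to show that FedAvg follows this trajectory. Take a thin compact neighborhood of $y([0,\tau])$ on which

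$$f(\theta):=F(\theta)-F(y(0))\asymp|\nabla F(\theta)|^2\asymp|\theta-\pi(\theta)|^2 .$$

By (11), FedAvg follows the gradient flow of $F$ with error $O(\eta)$ over any fixed flow time. After $t_0=O(1/\eta)$ rounds it is therefore as close to $y(0)$ as we wish, and $\pi(\theta_{t_0})=y(0)+O(\eta)$.

While the run stays in the neighborhood, (11) and (F3) give

$$f_{t+1}\le(1-c\eta)f_t+C\eta^3,$$

$$\pi(\theta_{t+1})=\pi(\theta_t)+c_K\eta^2\nabla_{\mathcal M}G(\pi(\theta_t))+O\big(\eta^2\sqrt{f_t}+\eta^3\big).$$

The first inequality yields $\sqrt{f_t}\le(1-c\eta)^{(t-t_0)/2}\sqrt{f_{t_0}}+C\eta$. Over $\lfloor\tau/(c_K\eta^2)\rfloor$ rounds, the errors in the second line therefore sum to $O(\eta)$. By the discrete Gronwall inequality,

$$\pi(\theta_t)=y\big(c_K\eta^2(t-t_0)\big)+O(\eta).$$

These bounds keep the run inside the neighborhood. Its last iterate is $y(\tau)+O(\eta)$, which lies outside $\Omega_s$. ∎

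**Lemma 5.** *For every $\beta\ge1$ there is a constant $C$ with the following property. Let $A,B\in\mathfrak p$ and $\beta^{-1}e^{-2B}\preceq X\preceq\beta e^{-2B}$. If*

$$\operatorname{tr}(Ze^{-2A})=\operatorname{tr}(ZX)\quad\text{for all }Z\in\mathfrak p, \tag{12}$$

*then $\|A-B\|\le C$.*

*Proof. Step 1: a linear estimate.* Let $h\in\mathcal S$, let $\beta^{-1}I\preceq M\preceq\beta I$, and let $N$ be symmetric. The form $q_M(Z,Y)=\operatorname{tr}(ZYhMh^\top)$ on $\mathfrak p$ is symmetric and positive definite. So there is a unique $Y\in\mathfrak p$ with

$$q_M(Z,Y)=\operatorname{tr}(ZhNh^\top)\quad\text{for all }Z\in\mathfrak p. \tag{13}$$

We claim that $|h^{-1}Yh|\le C|N|$, uniformly in $h$.

Introduce the quadratic forms $n_1(Z)=|h^\top Zh|^2$ and $n_2(Y)=|h^{-1}Yh|^2$. Let $T$ be the matrix of $q_M$ with respect to an $n_1$-orthonormal basis in the first argument and an $n_2$-orthonormal basis in the second. Since

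$$q_M(Z,Y)=\operatorname{tr}\big((h^\top Zh)(h^{-1}Yh)M\big),$$

we have $\|T\|\le\beta$. The right side of (13) is at most $\sqrt{n_1(Z)}\,|N|$. The claim thus follows from a bound on $\|T^{-1}\|$, and for this it suffices to bound $|\det T|$ from below. As $q_M\succeq\beta^{-1}q_I$,

$$|\det T|\ge\beta^{-\dim\mathfrak p}\,\frac{\det q_I}{\sqrt{\det n_1\det n_2}},$$

where the three determinants are taken in any common basis.

Write $h=P_1e^bP_2$ by (F4). The three forms do not depend on $P_2$, and conjugation by $P_1$ is a change of basis of $\mathfrak p$. We may therefore take $h=e^b$ and work in a fixed orthonormal basis that diagonalizes $\mathfrak a$.

For $a\in\mathfrak a$, the map $Z\mapsto[a,[a,Z]]$ preserves $\mathfrak p$ and multiplies the entry $Z_{jl}$ by $(a_j-a_l)^2$. The joint eigenspaces of these maps split $\mathfrak p$ into finitely many subspaces with disjoint supports. This splitting does not depend on $b$. On the support of each subspace, $u=|b_j-b_l|$ takes a single value.

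All three forms are block diagonal for this splitting. With $y_{jl}=e^{b_j+b_l}$, their restrictions to one block are

$$q_I=\cosh(u)\sum y_{jl}Z_{jl}^2,\qquad n_1=\sum y_{jl}^2Z_{jl}^2,\qquad n_2=\cosh(2u)\sum Z_{jl}^2 .$$

Fix a Frobenius-orthonormal basis of the block, of size $r$. For a set $J$ of $r$ entries, let $m_J$ be the corresponding minor of this basis, and let $y_J=\prod_{(j,l)\in J}y_{jl}$. By the Cauchy–Binet formula, the ratio of determinants on the block is

$$\Big(\frac{\cosh^2u}{\cosh2u}\Big)^{r/2}\frac{\sum_Jm_J^2y_J}{(\sum_Jm_J^2y_J^2)^{1/2}}\ \ge\ 2^{-r/2}\min_{m_J\ne0}|m_J| .$$

This bound is independent of $b$, which proves the claim.

*Step 2: a homotopy.* Put $M_0=e^BXe^B$ and $M_s=(1-s)M_0+sI$. Solve $\dot h=Yh$ from $h_0=e^{-B}$, where $Y$ is given by (13) with $M=M_s$ and $N=(M_0-I)/2$.

By Step 1, $h^{-1}\dot h$ is bounded. The solution therefore exists in $\mathcal S$ for $0\le s\le1$, and $h_0^{-1}h_1$ and its inverse are bounded by a constant. For $Z\in\mathfrak p$,

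$$\frac d{ds}\operatorname{tr}(ZhM_sh^\top)=2q_{M_s}(Z,Y)-2\operatorname{tr}(ZhNh^\top)=0 .$$

By (F4), $h_1h_1^\top=e^{-2A'}$ for some $A'\in\mathfrak p$, and we have just shown that $A'$ satisfies (12). Equation (12) is the first-order condition for the strictly convex function $\operatorname{tr}(AX)+\frac12\operatorname{tr}e^{-2A}$ on $\mathfrak p$. Hence $A'=A$.

It follows that $C^{-1}e^{-2B}\preceq e^{-2A}\preceq Ce^{-2B}$. Operator monotonicity of the logarithm finishes the proof. ∎

We now define the potential. With $\Lambda(A)=\log(1+\operatorname{tr}e^A)=\lambda(A)+O(1)$, let

$$\Psi(\theta)=\min_{A\in\mathfrak p}\Big[2\eta\Lambda(A)F(\theta)+\langle\theta,A\theta\rangle+\tfrac12\operatorname{tr}e^{-2A}\Big]. \tag{14}$$

**Lemma 6.** *Let $\mathcal C$ be non-degenerate. In a regular round with generator $B$, the minimum in (14) is attained at θ and at $\theta^+$, and every minimizer satisfies $\|A-B\|\le C$. Moreover,*

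$$\Psi(\theta^+)-\Psi(\theta)=\lambda W(\chi-1)+O(W). \tag{15}$$

*If no nonzero generator is positive semidefinite, then $\Psi(\theta)\to-\infty$ as $\lambda\to\infty$, uniformly in η.*

*Proof.* Let $\varphi=e^B\theta$, and let $M$ be the orthogonal projection of $\varphi\varphi^\top$ onto $\mathfrak A$. This matrix is symmetric and its spectral projectors Π lie in $\mathfrak A$. Its eigenvalues are therefore the numbers $|\Pi\varphi|^2/\operatorname{tr}\Pi$, which are positive. By compactness, $cI\preceq M\preceq CI$.

Put $X=e^{-B}Me^{-B}$. For $A\in\mathfrak p$ we have $e^{-B}Ae^{-B}\in\mathfrak A$, so $\langle\theta,A\theta\rangle=\operatorname{tr}(AX)$. The function in (14) is thus coercive and has a minimizer $A$. Its first-order condition is (12) with $X$ replaced by

$$X'=X+2\eta F(\theta)\,\frac{e^A}{1+\operatorname{tr}e^A}.$$

Here $F(\theta)=F(\varphi)$ is bounded and nonnegative, and $\eta I\preceq Ce^{-2B}$ by (7). Hence $ce^{-2B}\preceq X'\preceq Ce^{-2B}$, and Lemma 5 gives $\|A-B\|\le C$. The same argument applies to $\theta^+$, which also lies in $e^{-B}\mathcal C$.

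By (5), the difference $\Psi(\theta^+)-\Psi(\theta)$ lies between the values of $2\eta\Lambda(A)\delta F-\operatorname{tr}(A\Gamma)$ at a minimizer for $\theta^+$ and at a minimizer for θ. At both, $A=B+O(1)$ and $\Lambda(A)=\lambda+O(1)$. Thus (9) gives (15).

For the last claim, evaluate (14) at $A=B$ in an eigenbasis of $B$:

$$\Psi(\theta)\le C(1+\lambda)+\sum_j\big(b_jX_{jj}+\tfrac12e^{-2b_j}\big),\qquad X_{jj}\asymp e^{-2b_j}.$$

Each summand is bounded above. If no nonzero generator is positive semidefinite, compactness of the unit sphere of $\mathfrak p$ gives $\min_jb_j\le-c\lambda$. For large λ the corresponding summand is at most $-e^{2c\lambda}$. ∎

**Proof of Theorem 1.** At a regular rest point, $\delta F=0$, and $\operatorname{tr}(B\Gamma)=0$ by (5). So (9) gives

$$\lambda\,|\chi-1|\le C .$$

Fix $s$ with $C/s\le c_0/2$. If $\lambda>s$, then $\chi\ge1-c_0/2$, and (8) forces $\rho\ge c$. Together with (7) this gives $\lambda=\frac12\log(1/\eta)+O(1)$, and (3) follows. A regular rest point that violates (3) thus lies in $\Omega_s$, where it is unstable by Lemma 3.

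Now let $\Theta=\mathbb R^D$ and let the losses be analytic. For small η, the map $\theta\mapsto\theta^+$ is a local diffeomorphism near $\Omega_s$ by (11). By (F1) and a countable subcover, every run that converges to a rest point in $\Omega_s$ eventually enters a fixed null set. The Jacobian determinant of the map is analytic and not identically zero, so preimages of null sets are null. This proves the last claim. ∎

**Proof of Theorem 2.** Choose a generator $B_t$ for every round. Lemma 6 has two immediate consequences. First, $\|B_{t+1}-B_t\|\le C$, because both are close to a minimizer at $\theta_{t+1}$. Second, for each $s$ there is a number $H(s)$, independent of η, such that $|\Psi(\theta_t)|\le H(s)$ whenever $\lambda_t\le s$.

For fixed η, the $\lambda_t$ are bounded by (7), so Ψ is bounded along the run. Also $W_t\ge c\eta^2$ and $\omega_t=2\lambda_tW_t+O(W_t)$. Summing (15) gives

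$$\Big|\sum_{t<T}\omega_t(\chi_t-1)\Big|\le C\sum_{t<T}W_t+O_*(1),$$

where $O_*(1)$ denotes a quantity that is bounded in $T$ for the given run. It therefore suffices to show, for any $\varepsilon'>0$ and small enough η, that

$$\sum_{t<T}W_t\le\varepsilon'\sum_{t<T}\lambda_tW_t+O_*(1). \tag{16}$$

*Case (a).* Average a nonzero positive semidefinite generator under conjugation by the compact group of orthogonal matrices in $\mathcal S$. Scale the result $A\succeq0$ so that $\|A\|=1$. It commutes with all antisymmetric elements of the Lie algebra. Hence $[A,[A,B]]=0$ for every $B\in\mathfrak p$, and since $A$ is symmetric, $[A,B]=0$. Assumption 2 now gives

$$G_A:=\mathbb E\langle\nabla R_i,A\nabla R_i\rangle\ge\zeta^2e^{-2L(1+s)}\quad\text{on }\Omega_s .$$

Let $E=2\eta F+\langle\theta,A\theta\rangle\ge0$. By (5), its increment is $\delta E=2\eta\,\delta F-\operatorname{tr}(A\Gamma)$, which is $O(W)$ by (9). On each $\Omega_s$, Taylor expansion gives $\delta F=-K\eta|\nabla F|^2+O(\eta^2)$ and

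$$\Gamma=\eta^2\big[K(K-1)\,\mathbb E\nabla R_i\nabla R_i^\top-K^2\nabla F\nabla F^\top\big]+O(\eta^3).$$

The number $\langle\nabla F,A\nabla F\rangle$ is at most $|\nabla F|^2$, and by Jensen's inequality it is at most $G_A$. Writing $K^2=2K+K(K-2)$, we obtain $\delta E\le-K\eta^2G_A+O(\eta^3)$.

Given $s<s'$ and small η, we thus have

- $\delta E\le-c(s)W$ if $\lambda\le s$,
- $\delta E\le0$ if $\lambda\le s'$,
- $\delta E\le CW$ in every round.

Since $E\ge0$, summation gives $c(s)\sum_{\lambda_t\le s}W_t\le E(\theta_0)+C\sum_{\lambda_t>s'}W_t$, with both sums over $t<T$. Hence

$$\sum_{t<T}W_t\le\Big(\frac1s+\frac{C}{c(s)s'}\Big)\sum_{t<T}\lambda_tW_t+O_*(1).$$

Choosing first $s$ and then $s'$ large proves (16).

*Case (b).* Choose $s\ge1/\varepsilon'$ so large that the right side of (15) is negative whenever $\lambda>s$ and $\chi\le1-c_0/2$. By Lemma 6 there is $s_1$ such that $\lambda_t\ge s_1$ implies $\Psi(\theta_t)<-H(s)$. Choose $s_2$ such that $\lambda_t>s_2$ implies $\lambda_{t+1}\ge s_1$. None of these numbers depends on η. By (8), for small η we have $\chi_t\le1-c_0/2$ whenever $\lambda_t\le s_2$.

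By Lemma 4, some iterate lies outside $\Omega_{s_1}$, and there $\Psi(\theta_t)<-H(s)$. We claim that this inequality persists. It implies $\lambda_t>s$. If $\lambda_t\le s_2$, then Ψ decreases in round $t$. If $\lambda_t>s_2$, then $\lambda_{t+1}\ge s_1$. In both cases $\Psi(\theta_{t+1})<-H(s)$.

Hence $\lambda_t>s\ge1/\varepsilon'$ for all large $t$, which proves (16). ∎
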